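# A short proof of the gradient scaling of the state efficient ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu, Huang, Zhang and Wang showed that the state efficient ansatz (SEA) on $2N$ qubits, with local 2-design blocks and $M$ CNOT gates, has gradient variance $\mathcal O(2^{-(N+M)})$. Their proof extracts the dominant term of a computer-generated integral over four unitary groups. We give a short, self-contained proof by hand, which uses only a symmetry of Pauli strings and Parseval's identity. It covers every position of the parameter, every generator and every Hamiltonian. It also yields a matching lower bound, the exact variance, and the exact first two frame potentials.

***Introduction.***— A variational quantum eigensolver [1] searches for a ground state by tuning the parameters of a circuit. For sufficiently random circuits, the gradients that guide this search are exponentially small, a phenomenon known as a barren plateau [2, 3]. The decay rate depends on the architecture. The main theorem of Liu *et al.* [4, Proposition 3] describes this rate for the SEA, in which $M$ CNOT gates join two registers of $N$ qubits.

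The proof in Ref. [4] evaluates a Weingarten integral with the RTNI package [5], reports one tensor diagram as dominant, and counts its loops. The other diagrams are not displayed, and only a parameter in the first block is treated explicitly. We know of no other proof of the theorem, although several general methods are relevant to it.

The closest are those of Uvarov and Biamonte [6] and of Miao and Barthel [7]. The former showed that the Pauli terms of a Hamiltonian contribute separately to the gradient variance, and found the factor $\kappa$ below for Pauli generators. The latter, following Ref. [8], showed that the variance of a Riemannian gradient is proportional to the variance of the cost over one gate. Both start from the second-moment Weingarten formula. Other approaches use random walks [9], Lie algebras [10], or transfer matrices acting on Pauli weights [11].

Our proof needs none of these results and no unitary integration formula. It applies one principle repeatedly: when symmetry makes a family of random numbers orthogonal and equal in mean square, only their sum of squares has to be found. The principle is the familiar twirling argument (see, e.g., Ref. [12]), and its link with purity is standard for randomized measurements [13]. Lemma S2 is a version of the identities of Refs. [6, 7], reproved from this principle. Our contribution is to reduce the whole SEA calculation in this way to a single count of Pauli strings.

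***State Efficient Ansatz.***— Let $A$ and $B$ be registers of $N\ge1$ qubits, let $0\le M\le N$, and put
$$d=2^N,\qquad K=2^M,\qquad D=d^2-1 .$$
The SEA [4] prepares
$$|\psi\rangle=(U_2\otimes U_3)\,V\,(U_1\otimes I)\,|0\rangle^{\otimes 2N},\tag{1}$$
where $V$ applies a CNOT from the $i$th qubit of $A$ to the $i$th qubit of $B$ for $i=1,\dots,M$. The cost is $C=\langle\psi|H|\psi\rangle$ for a Hermitian $H$.

We use the random model of Ref. [4]. The parameter $\theta$ lies in one block,
$$U_j=W'e^{-i\theta\Omega}\,W,\qquad j\in\{1,2,3\},\tag{2}$$
with $\Omega$ Hermitian. The unitaries $W$, $W'$ and the other two blocks are drawn independently from unitary 2-designs on $N$ qubits. None of the averages below depends on $\theta$, so it may be fixed or sampled independently.

Expand $H=\sum_{P,Q}h_{PQ}\,P\otimes Q$ in $N$-qubit Pauli strings, and define the weights
$$w_A=\sum_{P\ne I}h_{PI}^2,\qquad w_B=\sum_{Q\ne I}h_{IQ}^2,\qquad w_{AB}=\sum_{P,Q\ne I}h_{PQ}^2 .$$
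The sizes of $H$ and $\Omega$ are measured by
$$w=w_A+w_B+w_{AB}\le\frac{\operatorname{Tr}H^2}{d^2},\qquad v=\frac{\operatorname{Tr}\Omega^2}{d}-\Big(\frac{\operatorname{Tr}\Omega}{d}\Big)^2 .$$

***Mitigating Barren Plateaus.***— We state the theorem with its dependence on $H$ and $\Omega$ made explicit. The proof occupies Secs. I and II of the Supplemental Material.

**Proposition 1.** *For all $N,M,H,\Omega$ and $j$ as above, $\partial_\theta C$ has mean zero and*
$$\tfrac89\,v\,w_*\,2^{-(N+M)}\;\le\;\operatorname{Var}[\partial_\theta C]\;\le\;4\,v\,w\,2^{-(N+M)},\tag{3}$$
*where $w_*=w_A$ for $j=1,2$ and $w_*=w_B$ for $j=3$.*

The upper bound is Proposition 3 of Ref. [4]. Because the variance is quadratic in both $H$ and $\Omega$, the notation $\mathcal O(2^{-(N+M)})$ presupposes that their sizes are treated as constants. Ref. [4] does this by taking $\operatorname{Tr}\Omega^2$ to be of order $d$, and $\operatorname{Tr}[(\operatorname{Tr}_BH)^2]=d^3(h_{II}^2+w_A)$ to be of order $d^3$. Equation (3) holds without any normalization.

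The lower bound shows that the exponent is attained when $H$ has nontrivial terms supported within the register on which $U_j$ acts. This is the direction needed to conclude that removing CNOT gates enlarges the gradients.

The same argument determines the variance completely. Define
$$\kappa=\frac{2d^2v}{D},\qquad s=\frac{d^2/K-1}{(d+1)D},\qquad t=\frac{1-2s}{D}.\tag{4}$$
The following formula is proved in Sec. III of the Supplemental Material.

**Proposition 2.** *In the setting of Proposition 1,*
$$\operatorname{Var}[\partial_\theta C]=\kappa\times\begin{cases}s\,w_A+\Big(s-\dfrac{d/K-1}{D}\Big)w_B+\Big(t-\dfrac{d-d/K}{D^2}\Big)w_{AB},& j=1,\\[2mm] s\,w_A+t\,w_{AB},& j=2,\\[1mm] s\,w_B+t\,w_{AB},& j=3.\end{cases}\tag{5}$$

For traceless $H$ and $\Omega$, the term $\kappa s w_A\sim 2vw_A2^{-(N+M)}$ agrees asymptotically with the diagram retained in Ref. [4]. The other terms can be of the same order when $M$ is close to $N$.

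Ref. [4] also studies expressibility through the frame potentials $\mathcal F^{(k)}=\mathbb E|\langle\psi|\psi'\rangle|^{2k}$, where $\psi'$ is an independent copy of $\psi$. Its Propositions 2 and 4 are contained in the next statement, which is proved in Sec. IV of the Supplemental Material.

**Proposition 3.** *Let $U_1,U_2,U_3$ be drawn independently from unitary 2-designs. For every $M$,*
$$\mathcal F^{(1)}=2^{-2N},\qquad \mathcal F^{(2)}=\frac{1+2Ds^2+D^2t^2}{d^4}\le 4\cdot2^{-4N},\tag{6}$$
*and the SEA is not a 2-design on $2N$ qubits.*

***Application to the Heisenberg Model.***— The gradient experiments of Ref. [4] use the ring $H=\sum_{i=1}^{2N}(X_iX_{i+1}+Y_iY_{i+1}+Z_iZ_{i+1})$ and an $R_y$ gate, for which $v=1/4$. Cutting the ring into two arcs of length $N\ge2$ gives $w_A=w_B=3(N-1)$ and $w_{AB}=6$. For a parameter in any of the three blocks, Eq. (3) becomes
$$\tfrac23(N-1)\,2^{-(N+M)}\le\operatorname{Var}[\partial_\theta C]\le 6N\,2^{-(N+M)} .$$
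The variance therefore ranges from order $N2^{-2N}$ at $M=N$ to order $N2^{-N}$ at bounded $M$.

***Concluding remarks.***— The proof explains both factors in $2^{-N}\cdot2^{-M}$. A nonidentity Pauli string has mean square expectation about $2^{-N}$ in a random state of one register. Each CNOT then erases half of these expectations. Differentiation contributes only the factor $\kappa$, by an argument that does not depend on the rest of the circuit. The method uses exact 2-designs on both sides of the differentiated gate, as Ref. [4] does, and makes no claim about shallow blocks.

---

# Supplemental Material

## I. Preliminaries

A unitary 2-design reproduces the Haar averages of $U\otimes\bar U$ and $U^{\otimes2}\otimes\bar U^{\otimes2}$. The moments in Propositions 1–3 depend on each independent unitary only through these averages, so we take all of these unitaries to be Haar distributed. Then $U_1,U_2,U_3$ are independent and Haar distributed at each $\theta$. Moreover, the law of the function $\theta\mapsto U_j$ is unchanged when it is multiplied on either side by a fixed unitary.

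A dot denotes $\partial_\theta$. We write $\mathbb E_j$ and $\operatorname{Var}_j$ for the mean and variance over block $j$, with the other blocks fixed. The letters $P,Q$ denote strings in $\{I,X,Y,Z\}^{\otimes N}$, of which $D$ differ from the identity. Since $\operatorname{Tr}(PQ)=d\,\delta_{PQ}$, every $N$-qubit state $\rho$ satisfies Parseval's identity
$$\sum_{P\ne I}[\operatorname{Tr}(P\rho)]^2=d\operatorname{Tr}\rho^2-1.\tag{S1}$$
On $2N$ qubits the same identity holds with $d^2$ in place of $d$.

**Definition S1.** A bounded random real bilinear form $b$ on the Hermitian $d\times d$ matrices is *invariant* if its law is unchanged when either argument is conjugated by a fixed unitary.

We use the two forms
$$r(P,Q)=\tfrac1d\operatorname{Tr}(P\,U_jQU_j^\dagger),\qquad c(P,Q)=\langle\psi|P\otimes Q|\psi\rangle,$$
extended bilinearly. Conjugating an argument of $r$ multiplies $U_j$ by a fixed unitary on one side. Conjugating an argument of $c$ multiplies $U_2$ or $U_3$ by a fixed unitary on the left. Hence $r$, $\dot r$, $c$ and $\dot c$ are all invariant.

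**Lemma S1.** *Let $b$ be invariant.*

*(a) $\mathbb E[b(P,Q)\,b(P',Q')]=0$ if $(P,Q)\ne(P',Q')$, and $\mathbb E[b(P,Q)]=0$ if $(P,Q)\ne(I,I)$.*

*(b) $\mathbb E[b(P,Q)^2]$ depends only on which of $P,Q$ equal $I$.*

**Proof.** (a) Suppose $P\ne P'$. On a qubit where they differ, some Pauli matrix anticommutes with one of them and commutes with the other. Conjugating the first argument by this matrix negates the product and preserves its law, so its mean is zero. The same sign change handles $Q\ne Q'$, and a single factor with $(P,Q)\ne(I,I)$.

(b) All nonidentity strings are unitarily conjugate, since each has eigenvalues $\pm1$ with equal multiplicities. ∎

## II. Proof of Proposition 1

The first lemma of this section removes the derivative. The second computes the moments that remain.

**Lemma S2.** *For every Hermitian $H$, we have $\mathbb E_j[\dot C]=0$ and $\mathbb E_j[\dot C^2]=\kappa\operatorname{Var}_j[C]$.*

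**Proof.** Fix the other blocks. The cost is linear in the map $O\mapsto U_jOU_j^\dagger$, whose matrix in the Pauli basis is $r$. The row and column of $r$ indexed by $I$ are constant, so
$$C=a_0+\sum_{P,Q\ne I}a_{PQ}\,r(P,Q)$$
with real constants $a_0,a_{PQ}$. Let $\|\cdot\|^2$ be the sum of squares of the $D^2$ entries with $P,Q\ne I$. Lemma S1, applied to $r$ and $\dot r$, gives $\mathbb E_j[\dot C]=0$ and
$$\operatorname{Var}_j[C]=\frac{\|a\|^2}{D^2}\,\mathbb E\|r\|^2,\qquad \mathbb E_j[\dot C^2]=\frac{\|a\|^2}{D^2}\,\mathbb E\|\dot r\|^2 .$$

Conjugation is an isometry of the traceless matrices, so $\|r\|^2=D$. The matrix $\dot r$ represents this isometry followed by $-i[\Omega',\,\cdot\,]$, where $\Omega'=W'\Omega W'^\dagger$. Let $|m\rangle$ be an orthonormal eigenbasis of $\Omega'$, with eigenvalues $\omega_m$. The commutator multiplies the orthonormal matrices $|m\rangle\langle n|$ by $\omega_m-\omega_n$, and hence
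$$\|\dot r\|^2=\sum_{m,n}(\omega_m-\omega_n)^2=2d^2v=\kappa\,\|r\|^2. \qquad ∎$$

**Lemma S3.** *For $P,Q\ne I$,*
$$\mathbb E[c(P,I)^2]=\mathbb E[c(I,Q)^2]=s,\qquad \mathbb E[c(P,Q)^2]=t .$$

**Proof.** Put $|\phi\rangle=U_1|0\rangle^{\otimes N}$. The $D$ numbers $\langle\phi|P|\phi\rangle^2$ with $P\ne I$ sum to $d-1$ by (S1). They have equal means, because the strings are unitarily conjugate. Each mean is therefore $1/(d+1)$.

We have $V^\dagger(P\otimes I)V=P\otimes X_P$, where $X_P$ applies $X$ to the target of each control on which $P$ is $X$ or $Y$. Thus, just after $V$, the expectation of $P\otimes I$ equals $\langle\phi|P|\phi\rangle$ if $P$ is $I$ or $Z$ on every control, and equals zero otherwise. There are $2^M4^{N-M}-1=d^2/K-1$ nonidentity strings of the first kind. By (S1), the reduced state $\rho_A$ satisfies
$$\mathbb E\big[d\operatorname{Tr}\rho_A^2-1\big]=\frac{d^2/K-1}{d+1}=Ds .$$

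The two reduced states of a pure state have equal purity, and $U_2\otimes U_3$ preserves it. By (S1) again, both $\sum_{P\ne I}c(P,I)^2$ and $\sum_{Q\ne I}c(I,Q)^2$ have mean $Ds$. Since $\psi$ is pure, the sum of $c(P,Q)^2$ over all $(P,Q)\ne(I,I)$ is $D$. The terms with $P,Q\ne I$ therefore have total mean $D-2Ds=D^2t$. By Lemma S1(b), each of these three totals is shared equally among its terms. ∎

**Proof of Proposition 1.** The mean of $\dot C$ vanishes by Lemma S2. Apply Lemma S1(a) to $\dot C=\sum h_{PQ}\,\dot c(P,Q)$, and then apply Lemma S2 to each observable $P\otimes Q$. This gives
$$\operatorname{Var}[\dot C]=\kappa\sum_{(P,Q)\ne(I,I)}h_{PQ}^2\Big(\mathbb E\big[c(P,Q)^2\big]-\mathbb E\big[(\mathbb E_j\,c(P,Q))^2\big]\Big).\tag{S2}$$

Each bracket is an average of variances, so it is nonnegative. By Lemma S3 it is at most $\max\{s,t\}$.

Averaging over $U_1$ or $U_2$ leaves $A$ maximally mixed at the output, and averaging over $U_3$ does the same for $B$. Hence $\mathbb E_j\,c(P,Q)=0$ for the strings counted by $w_*$, and their brackets equal $s$. It follows that
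$$\kappa\,s\,w_*\le\operatorname{Var}[\dot C]\le\kappa\max\{s,t\}\,w .$$

Finally, $1\le K\le d$ gives $d(d-1)/K\le d^2/K-1\le D/K$. Together with $d\ge2$, this yields
$$2v\le\kappa\le\frac{8v}{3},\qquad \frac{4}{9dK}\le\frac{d}{K(d+1)^2}\le s\le\frac1{dK},\qquad 0\le t\le\frac1D\le\frac{4}{3dK}.\tag{S3}$$
Since $dK=2^{N+M}$ and $32/9<4$, Eq. (3) follows. ∎

## III. Proof of Proposition 2

It remains to evaluate the subtracted term in (S2).

**Proof.** Let $j=2$. If $P\ne I$, then $\mathbb E_2[U_2^\dagger PU_2]=0$, so nothing is subtracted. If $P=I$, then $c(I,Q)$ does not depend on $U_2$, so the bracket vanishes. Lemma S3 now gives the second line of (5). The third line follows in the same way, with $U_3$ and $Q$ in place of $U_2$ and $P$.

Let $j=1$. The form $\bar c=\mathbb E_1c$ is invariant. Its entries are the Pauli expectations of the state obtained by applying $U_2\otimes U_3$ to
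$$\sigma=V\Big(\frac Id\otimes|0\rangle\langle0|^{\otimes N}\Big)V^\dagger .$$
The states $\sigma_A$, $\sigma_B$ and $\sigma$ are uniform mixtures of $d$, $K$ and $d$ computational basis states, so their purities are $1/d$, $1/K$ and $1/d$. By (S1),
$$\sum_{P\ne I}\bar c(P,I)^2=0,\qquad\sum_{Q\ne I}\bar c(I,Q)^2=\frac dK-1,\qquad\sum_{P,Q\ne I}\bar c(P,Q)^2=d-\frac dK .$$
By Lemma S1(b), the subtracted terms in (S2) are these sums divided by $D$, $D$ and $D^2$, respectively. This gives the first line of (5). ∎

## IV. Proof of Proposition 3

**Proof.** Let $c'$ be the form associated with the independent copy $\psi'$. Expanding both states in Pauli strings gives
$$|\langle\psi|\psi'\rangle|^2=d^{-2}\sum_{P,Q}c(P,Q)\,c'(P,Q).$$
By Lemma S1(a), only the term $(I,I)$ contributes to the mean, so $\mathcal F^{(1)}=d^{-2}$. The cross terms of the square also have mean zero. Lemma S3 then gives
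$$\mathcal F^{(2)}=d^{-4}\sum_{P,Q}\big(\mathbb E[c(P,Q)^2]\big)^2=d^{-4}\,(1+2Ds^2+D^2t^2).$$
By (S3), $Ds^2\le1$ and $D^2t^2\le1$, which proves (6).

If the SEA were a global 2-design, the first step in the proof of Lemma S3, applied to $2N$ qubits, would give $s=1/(d^2+1)$. This is equivalent to the identity of integers
$$(d^2+1)(d^2/K-1)=(d+1)(d^2-1).$$
But $d^2+1>1$ is odd, so it is coprime to $d^2-1$ and hence to $d+1$. It cannot divide the right-hand side, a contradiction. ∎
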